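# Beyond the Smaller Regularity: A Geometric-Mean Dynamic Regret Bound with One Exact Subgradient per Round

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic regret is usually bounded through the path-length $C_T$ of the minimizers or the temporal variability $V_T$ of the losses, and adaptive algorithms aim at the smaller of the two bounds. We show that using the two regularities together can be polynomially better than using either one optimally. Consider Lipschitz convex losses on a bounded domain in $\mathbb R^d$, one exact subgradient per round, and known budgets $C_T\le C$ and $V_T\le V$ with $1\le C,V\le T$. We prove that the dynamic regret
$$\min\Big\{\sqrt d\,C,\ \ dV+d^{1/4}\sqrt{CV},\ \ dV+d^{1/6}T^{1/3}V^{2/3},\ \ \sqrt{TC},\ \ T^{2/3}V^{1/3}\Big\}$$
is attainable up to logarithmic factors in every dimension. On the Euclidean ball with $d\gtrsim\log T$, this rate is minimax optimal up to logarithmic factors. The geometric-mean term is achieved by a deterministic algorithm that moves cautiously toward the proposals of a new cutting-plane tracker. It needs an upper bound on $C_T$, but can dispense with knowledge of $V_T$. Our results concern regret, and we make no claim about running time.

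## 1 INTRODUCTION

In online convex optimization, a learner picks $x_t$ from a convex set $\mathcal X\subset\mathbb R^d$ in rounds $t=1,\dots,T$ and pays $f_t(x_t)$ for a convex loss $f_t$. When the environment changes, a natural yardstick is the *dynamic regret*
$$\mathbf{Reg}_T=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(x_t^*),\qquad x_t^*\in\arg\min_{x\in\mathcal X}f_t(x).$$
It can be sublinear only if the change is limited. The two standard limits are on the *path-length* [Zinkevich, 2003] and the *temporal variability* [Besbes et al., 2015],
$$C_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|,\qquad V_T=\sum_{t=2}^T\sup_{x\in\mathcal X}|f_t(x)-f_{t-1}(x)|.$$
If minimizers are not unique, we select them so that $C_T$ is smallest.

Neither quantity controls the other, so one would like to benefit from both. Jadbabaie et al. [2015] gave an algorithm that does so. Zhang, Zhao and Zhou [2020] obtained the same guarantee from an online ensemble that uses only one gradient per round. Without predictions of future gradients, the guarantee is
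$$\mathbf{Reg}_T=\widetilde O\Big(\sqrt T+\min\big\{\sqrt{TC_T},\ T^{2/3}V_T^{1/3}\big\}\Big). \tag{1}$$

This line of work takes "benefiting from both" to mean taking a minimum. We ask what the two regularities are actually worth to a learner who sees one exact subgradient per round. Define
$$J_d(C,V)=\min\big\{d^{1/4}\sqrt{CV},\ d^{1/6}T^{1/3}V^{2/3}\big\},$$
$$R_d(C,V)=\min\big\{\sqrt d\,C,\ \ dV+J_d(C,V),\ \ \sqrt{TC},\ \ T^{2/3}V^{1/3}\big\}. \tag{2}$$
Our main result (Theorem 3) concerns $1$-Lipschitz losses on a ball of diameter one, known budgets $C,V\in[1,T]$ and dimensions $d\ge16\ln(4T)$. It states that the minimax dynamic regret is $R_d(C,V)$ up to logarithmic factors. The upper bound holds on every convex domain of diameter one, in every dimension.

For $16\ln(4T)\le d\le T^{o(1)}$, the rate equals
$$\min\big\{C,\ \sqrt{CV},\ T^{1/3}V^{2/3}\big\}$$
up to a factor $T^{o(1)}$. The middle term cannot be obtained from either regularity alone. For example, take $C=T^{1/3}$ and $V=1$. The bound (1) is $T^{2/3}$. The optimal rate under the path-length budget alone is $T^{1/3}$, and so is the optimal rate under the variability budget alone. Under both budgets it is $T^{1/6}$.

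The geometric mean has a simple origin. Suppose the minimizer moves a distance $\rho$ while the loss changes by only $\epsilon\ll\rho$. The learner must walk down a gentle slope that may end, at an unknown place, in a steep wall. A walk of $m$ steps costs about $m\epsilon$ in waiting and about $\rho/m$ in overshooting the wall, and the best balance is $\sqrt{\rho\epsilon}$. The work lies in achieving this balance for arbitrary convex losses and uneven drift, with the right dependence on $d$.

## 2 RELATED WORK

We first discuss fixed comparators and then moving ones.

### 2.1 STATIC REGRET

Online gradient descent has $O(\sqrt T)$ static regret [Zinkevich, 2003]. Far better rates are possible when all losses share a minimizer, because every subgradient then gives a cut that retains it. This is the cutting-plane game of Gollapudi et al. [2021]. Cai et al. [2026] obtain $O(d)$ regret efficiently. Sakaue [2026a] obtains $O(\sqrt d)$ for the closely related problem of online inverse optimization, and Gupta et al. [2026] attain this optimal rate for the cutting-plane game in polynomial time.

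Sakaue [2026b] proves bounds in terms of Gaussian width that tolerate invalid cuts. That result suggested our Gaussian potential. Our Lemma 4 is an inequality of the same type, with a moving comparator and a much stronger guarantee on half of the steps.

### 2.2 DYNAMIC REGRET

**Path-length Bound.** The rate $O(\sqrt{T(1+C_T)})$ follows from Zinkevich [2003] and Zhang et al. [2018]. The matching lower bound of Zhang et al. concerns arbitrary comparators rather than minimizers. Yang et al. [2016] obtain $O(1+C_T)$ when the whole loss is revealed, or when the losses are smooth and their gradients vanish at the minimizers. Paes Leme et al. [2021] study tracking on the line with binary feedback.

**Temporal Variability Bound.** Besbes et al. [2015] prove that $T^{2/3}V_T^{1/3}$ is optimal for noisy gradients. When the whole loss is revealed, $O(1+V_T)$ is attainable [Jadbabaie et al., 2015, Campolongo and Orabona, 2021].

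**Adaptive Bound.** Besides (1), Zhao and Zhang [2020] give a bound for smooth and strongly convex losses that is again a minimum over regularities. We know of no earlier rate for Lipschitz convex losses that is tight jointly in $C$, $V$, $T$ and $d$.

Table 1: Dynamic regret for Lipschitz convex losses with one exact subgradient per round. Budgets lie in $[1,T]$ and logarithmic factors are omitted.

| regret bound | prior knowledge | reference |
|---|---|---|
| $\min\{\sqrt{TC},T^{2/3}V^{1/3}\}$ | none | Zhang et al. [2020] |
| $\sqrt d\,C$ | none | Theorem 1 |
| $dV+J_d(C,V)$ | $C$ | Corollary 1 |
| $R_d(C,V)$, tight on the ball for $d\gtrsim\log T$ | $C$ and $V$ | Theorem 3 |

## 3 THE PROPOSED ALGORITHM

Throughout, the horizon $T\ge3$ is known and norms are Euclidean. The set $\mathcal X$ is compact and convex with diameter at most $1$. We may assume it has nonempty interior, since otherwise we can work in its affine hull. Each $f_t$ is convex and $1$-Lipschitz. After playing $x_t$, the learner sees only one subgradient of $f_t$ at $x_t$, of norm at most $1$. We write $y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$.

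Two problems have to be solved:

- how to remember walls, so that the total cost of meeting them is governed by $C_T$;
- how to respond to very gentle slopes without running into a wall at full speed.

### 3.1 TRACKING THE MINIMIZERS

For $z\in\mathcal X$ and $\|g\|\le1$, the *cut through $z$* is the convex function
$$c(u)=\ell(\langle g,u-z\rangle),\qquad \ell(y)=\max\{y,2y\}.$$
With $r=\langle g,z-u\rangle$, we have $-c(u)=r_+-2r_-$.

Let $\kappa^2=512\ln T$, $\Lambda=\kappa\sqrt d+\kappa^2$ and $\xi\sim\mathcal N(0,\kappa^2I)$. For a continuous convex $F:\mathcal X\to\mathbb R$, define
$$\Phi(F)=\mathbb E\max_{u\in\mathcal X}\{\langle\xi,u\rangle-F(u)\},\qquad F^\Lambda(u)=\min_{u'\in\mathcal X}\{F(u')+\Lambda\|u-u'\|\}.$$
The function $F^\Lambda$ is convex and $\Lambda$-Lipschitz. The maximizer in $\Phi(F)$ is almost surely unique, and we denote its mean by $\mathrm{st}(F)\in\mathcal X$.

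Here $\Phi$ is the potential of follow-the-perturbed-leader [Abernethy et al., 2014]. The point $\mathrm{st}(F)$ is a Gaussian version of the Steiner points used in convex body chasing [Bubeck et al., 2020, Sellke, 2020].

**Lemma 1.** *For every continuous convex $F$:*

*(a) $\Phi(F)\ge-F(u)$ for all $u\in\mathcal X$, and $\Phi(0)\le\Lambda$;*

*(b) $\Phi(F^\Lambda)\le\Phi(F)+1/T$;*

*(c) $\Phi(F+c)\le\Phi(F)+6/T$ for every cut $c$ through $\mathrm{st}(F)$.*

This already gives a path-length bound.

**Theorem 1.** *Let $F_1=0$, play $x_t=\mathrm{st}(F_t)$, and set $F_{t+1}=(F_t+c_t)^\Lambda$, where $c_t$ is the cut through $x_t$ given by the observed subgradient. Then $\mathbf{Reg}_T\le\Lambda(1+C_T)+7$.*

### 3.2 THE BASE ALGORITHM

In Sections 3.2 and 3.3 we assume $d\le T$. The tracker above gives every cut weight one, so it reacts slowly to gentle slopes. Normalizing the subgradients does not help: in a narrow valley they can all have norm one while the slope along the valley is tiny. We need large weights in directions where little uncertainty remains.

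For this we use a second potential. Let $\pi$ be the uniform distribution on $\mathcal X$. For a continuous convex $H$ and a temperature $s>0$, put
$$\Gamma_s(H)=s\ln\mathbb E_{u\sim\pi}\,e^{-H(u)/s}.$$
Let $\pi_{H,s}$ be the log-concave distribution on $\mathcal X$ with density proportional to $e^{-H/s}$. Log-concave density updates were used for robust search by Paes Leme et al. [2022].

**Lemma 2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $c$ be a cut with vector $g$ through the mean $z$ of $\pi_{H,s}$, and let $\sigma=\mathbb E_{u\sim\pi_{H,s}}|\langle g,u-z\rangle|$. If $w\ge0$ and $w\sigma\le c_0s$, then $\Gamma_s(H+wc)\le\Gamma_s(H)-w\sigma/4$.*

Lemmas 1 and 2 require cuts through two different points. We make the points coincide by tilting the two functions in opposite directions. Identify $\theta\in\mathbb R^d$ with the function $\langle\theta,\cdot\rangle$, and define
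$$\Psi(F,H,s)=\min_{\theta\in\mathbb R^d}\big\{\Phi(F-\theta)+\Gamma_s(H+\theta)\big\}. \tag{3}$$
Let $K=3d\ln T$, and write $\mathrm{osc}(F)=\max F-\min F$.

**Lemma 3.** *The minimum in (3) is attained. At any minimizer $\theta$, the point $\mathrm{st}(F-\theta)$ is the mean of $\pi_{H+\theta,s}$. Moreover,*
$$\Phi(F+H)\le\Psi(F,H,s)+Ks+T^{-3}\big(\Lambda+\mathrm{osc}(F+H)\big).$$

The inequality lets us merge $H$ into $F$ periodically, at a price proportional to the temperature. The base algorithm raises the temperature only when the decrease in Lemma 2 has paid for the rise, in the spirit of AdaHedge [de Rooij et al., 2014]. It works in *epochs* of
$$W=2\big\lceil 1+(8K/c_0)\ln(KT^2/c_0)\big\rceil=O(d\log^2T)$$
steps.

**Algorithm 1 (Base Algorithm).** Input: a weight $w\in[1,T]$. Start with $F=0$. In each epoch:

1. Set $H=0$ and $s=1/(KT)$.
2. For each of the $W$ steps $i$ of the epoch:
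   - Find a minimizer $\theta$ in (3), propose $z_i=\mathrm{st}(F-\theta)$, and receive $g_i$.
   - Let $c_i$ be the cut through $z_i$ with vector $g_i$, and let $\sigma_i=\mathbb E_{u\sim\pi_{H+\theta,s}}|\langle g_i,u-z_i\rangle|$.
   - If $w\sigma_i\le c_0s$, call the step *full* and set $w_i=w$. Otherwise set $w_i=c_0s/\sigma_i$, and then $s\leftarrow(1+\frac{c_0}{4K})s$.
   - Update $F\leftarrow F+c_i$ and $H\leftarrow H+w_ic_i$.
3. Set $F\leftarrow(F+H)^\Lambda$.

**Lemma 4.** *Run Algorithm 1 for $N$ complete epochs, where $NW\le T$, on any vectors with $\|g_i\|\le1$. Then every epoch has at least $W/2$ full steps. Let $u_1,\dots,u_N\in\mathcal X$ be arbitrary, let $P=\sum_{j\ge2}\|u_j-u_{j-1}\|$, and put $r_i=\langle g_i,z_i-u_j\rangle$ for step $i$ of epoch $j$. Then*
$$\sum_i(r_i)_+\;+\;w\sum_{i\ \mathrm{full}}(r_i)_+\;\le\;\Lambda(2+P)+4w\sum_i(r_i)_-\,. \tag{4}$$

The first sum in (4) will pay for hitting walls, and the second for waiting.

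### 3.3 GEOMETRIC-MEAN BOUND

The master algorithm keeps an *anchor* $a$ and probes a fraction $\alpha$ of the way toward each proposal. It moves the anchor only when a subgradient certifies that the move does not increase the current loss. This combines the averaging of Cutkosky [2019] with the serious and null steps of bundle methods [Kiwiel, 1990]. Each step takes $B=1+\lceil\log_2T\rceil$ rounds.

**Algorithm 2 (Master Algorithm).** Input: $\alpha\in[1/T,1/2]$. Start Algorithm 1 with $w=1/\alpha$ and choose any $a\in\mathcal X$. For steps $i=1,2,\dots$, until the rounds run out:

1. Get the proposal $z_i$ and play the *probe* $p_i=a+\alpha(z_i-a)$.
2. Pass the observed subgradient $g_i$ to Algorithm 1, and compute $q_i=\langle g_i,z_i-a\rangle$.
3. Set $b\leftarrow p_i$. If $q_i\le0$, also set $a\leftarrow p_i$.
4. Repeat $B-1$ times: play $x=(a+b)/2$ and observe $g$. If $\langle g,b-a\rangle\le0$, set $a\leftarrow x$; otherwise set $b\leftarrow x$.

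Let $Q=\sum_i(q_i)_-$. The learner can compute this quantity.

**Theorem 2.** *Let $d\le T$. Any run of Algorithm 2 lasting at most $T$ rounds satisfies $\alpha Q\le1+2V_T$ and, for every real $n\ge1$,*
$$\mathbf{Reg}_T\le O(\log^3T)\Big(\alpha\sqrt d\,\min\{C_T,T/n\}+nV_T+Q+d(1+V_T)\Big). \tag{5}$$
*In particular, suppose $C_T\le C$ and $V_T\le V$, where $C,V\ge1$. Then the choice*
$$1/\alpha=\max\{2,\ J_d(C,V)/V\} \tag{6}$$
*gives $\mathbf{Reg}_T\le O(\log^3T)\,\big(dV+J_d(C,V)\big)$.*

Because $\alpha Q$ certifies a lower bound on $V_T$, the variability budget need not be known.

**Corollary 1.** *Let $d\le T$. Given only $C\ge\max\{1,C_T\}$, a restarted version of Algorithm 2 has $\mathbf{Reg}_T\le O(\log^4T)\,(dV+J_d(C,V))$, where $V=\max\{1,V_T\}$.*

### 3.4 COMPARISON WITH PRECEDING WORK

Like the ensemble of Zhang et al. [2020], our algorithms use one subgradient per round and never evaluate $\sup_x|f_t(x)-f_{t-1}(x)|$. They are deterministic, so the bounds also hold against adaptive adversaries.

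The main difference lies in the analysis. That ensemble bounds the regret by the linearized regret. A probe that barely enters a steep wall has large linearized regret but small true regret. The anchor lets us charge such a probe only a fraction $\alpha$ of the linearized cost.

The ensemble retains real advantages. It is cheap to run, it needs no knowledge of $C_T$, and it can exploit predictable sequences. Our algorithms assume exact evaluation of convex programs and of Gaussian and log-concave integrals.

## 4 LOWER BOUND

Let $d_0=\lceil16\ln(4T)\rceil$. The hard instances contain many steep walls at random positions. The walls never move, so they contribute nothing to $V_T$. In each of $n$ blocks of $m$ rounds, a gentle tilt pushes the minimizer against $k$ of them. The construction combines the maximum of linear functions of Nemirovski and Yudin [1983] with asymmetric search costs like those in posted pricing [Kleinberg and Leighton, 2003].

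**Lemma 5.** *Let $\mathcal X$ be the ball of diameter $1$. Let $k,m,n$ be positive integers with $kd_0\le d$ and $nm\le T$, and let $\rho\in(0,1]$ and $\mu\in(0,1/2]$. For every randomized learner, even one that also observes $f_t(x_t)$, there is a sequence of losses with $C_T\le n\rho$ and $V_T\le n\mu\rho/\sqrt k$ such that*
$$\mathbb E\,\mathbf{Reg}_T=\Omega\Big(\frac{n\rho}{\sqrt k}\,\min\{\mu m,\ k/m\}\Big).$$
*If $m\le k/2$, the minimum can be replaced by $\mu m$. The losses and the rule for selecting subgradients are fixed before play.*

**Theorem 3.** *Let $1\le C,V\le T$, and consider the sequences with $C_T\le C$ and $V_T\le V$.*

*(a) For every $d$ and every domain as in Section 3, a deterministic learner that knows $C$ and $V$ achieves $\mathbf{Reg}_T=O(R_d(C,V)\log^3T)$.*

*(b) Let $d\ge d_0$ and let $\mathcal X$ be the ball of diameter $1$. Every randomized learner has $\mathbb E\,\mathbf{Reg}_T=\Omega(R_d(C,V)/\log T)$ on some such sequence, even if it knows $C$ and $V$ and also observes $f_t(x_t)$.*

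*All implied constants are absolute.*

**Remark 1.** The budget $C=T$ is no restriction. Neither is $V=T$, once $\min f_t$ is subtracted from each $f_t$. So $R_d(C,T)$ and $R_d(T,V)$ are the optimal rates under a single regularity, which justifies the example in the introduction.

**Remark 2.** Theorem 3 also shows when (1) is optimal. Let $d_*=\max\{T/C,(T/V)^{2/3}\}$, so that the minimum in (1), evaluated at the budgets, is $T/\sqrt{d_*}$. For $d\ge d_*$, the rate $R_d$ equals this value. For $d<d_*$, it is at most $2\sqrt{d/d_*}$ times this value.

## 5 CONCLUSION

For Lipschitz convex losses on the ball, one exact subgradient per round and $d\gtrsim\log T$, we have determined the minimax dynamic regret under known budgets $C,V\in[1,T]$, up to logarithmic factors. The rate contains the geometric mean of the two budgets and can be polynomially smaller than both single-regularity rates.

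We have not determined whether the geometric-mean bound is attainable without knowledge of $C_T$. The exact joint rate for $d=o(\log T)$ and an efficient implementation are also left open.

## A PROOF OF LEMMA 1 AND THEOREM 1

**Proof of Lemma 1.** (a) The first claim follows from $\mathbb E\xi=0$. For any $u_0\in\mathcal X$, we have $\Phi(0)=\mathbb E\max_u\langle\xi,u-u_0\rangle\le\mathbb E\|\xi\|\le\kappa\sqrt d$.

(b) Let $\phi(\theta)=\max_u\{\langle\theta,u\rangle-F(u)\}$. Since the diameter is at most $1$,
$$\max_u\{\langle\xi,u\rangle-F^\Lambda(u)\}=\max_{u,u'}\{\langle\xi,u'\rangle-F(u')+\langle\xi,u-u'\rangle-\Lambda\|u-u'\|\}\le\phi(\xi)+(\|\xi\|-\Lambda)_+.$$
Gaussian concentration gives $\Pr(\|\xi\|\ge\kappa\sqrt d+x)\le e^{-x^2/(2\kappa^2)}$ for $x\ge0$. Hence
$$\mathbb E(\|\xi\|-\Lambda)_+\le\int_{\kappa^2}^\infty e^{-x^2/(2\kappa^2)}dx\le e^{-\kappa^2/2}\le1/T.$$

(c) Let $z=\mathrm{st}(F)$, and let $U(\theta)$ be a measurable choice of maximizer in $\phi(\theta)$. For $\lambda\in[0,2]$, put
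$$\chi(\lambda)=\phi(\xi-\lambda g)+\lambda\langle g,z\rangle,\qquad Y(\lambda)=\langle g,U(\xi-\lambda g)-z\rangle.$$
The function $\chi$ is convex with subgradient $-Y(\lambda)$, so $Y$ is nonincreasing. Also $|Y|\le1$. Since $\ell(y)\ge\lambda y$ for every $\lambda\in[1,2]$,
$$\max_u\{\langle\xi,u\rangle-F(u)-c(u)\}\le\min_{\lambda\in[1,2]}\chi(\lambda)=\phi(\xi)-\int_0^1Y-\int_1^2Y_+=\phi(\xi)-\int_0^2Y_++\int_0^1Y_-. \tag{7}$$
By the choice of $z$, the numbers $\mathbb EY(0)_+$ and $\mathbb EY(0)_-$ are equal. Call their common value $\nu$.

The ratio of the densities of $\xi-\lambda g$ and $\xi$ at a point $\theta$ is $\exp(-\lambda\langle g,\theta\rangle/\kappa^2-\lambda^2\|g\|^2/(2\kappa^2))$. On the slab $|\langle g,\theta\rangle|\le\kappa^2/8$, it lies in $[e^{-1/3},e^{1/3}]$. Since $\kappa^2/8-2\ge\kappa^2/16$, the complement of the slab has probability at most $2e^{-\kappa^2/512}=2/T$ under either law. Therefore
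$$\mathbb EY(\lambda)_+\ge e^{-1/3}\nu-2/T,\qquad \mathbb EY(\lambda)_-\le e^{1/3}\nu+2/T.$$
Taking expectations in (7) gives $\Phi(F+c)-\Phi(F)\le(e^{1/3}-2e^{-1/3})\nu+6/T\le6/T$, because $e^{2/3}<2$. □

**Proof of Theorem 1.** Lemma 1 gives $\Phi(F_{T+1})\le\Lambda+7$. With $x^*_{T+1}=x^*_T$, the update gives
$$F_{t+1}(x^*_{t+1})\le F_t(x_t^*)+c_t(x_t^*)+\Lambda\|x^*_{t+1}-x_t^*\|.$$
Summing and using Lemma 1(a), we obtain $-\sum_tc_t(x_t^*)\le\Lambda(1+C_T)+7$. If $g_t$ is the observed subgradient, then $\langle g_t,x_t-x_t^*\rangle\ge f_t(x_t)-f_t(x_t^*)\ge0$. Thus $-c_t(x_t^*)\ge f_t(x_t)-f_t(x_t^*)$. □

## B PROOF OF LEMMAS 2–4

**Proof of Lemma 2.** We use a standard consequence of Borell's lemma [Borell, 1974]. There is an absolute constant $c_1\ge1$ such that every real random variable $Y$ with a log-concave density satisfies $\mathbb E\exp(|Y|/(c_1\mathbb E|Y|))\le2$. Set $c_0=1/(16c_1^2)$.

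The case $g=0$ is trivial. Otherwise $Y=\langle g,u-z\rangle$, with $u\sim\pi_{H,s}$, has a log-concave density and mean zero. So $\mathbb E\ell(Y)=\sigma/2$. Put $\lambda=w/s$, so that $\lambda\sigma\le c_0$ and $2c_1\lambda\sigma\le1$. Using $|\ell(y)|\le2|y|$,
$$\mathbb Ee^{-\lambda\ell(Y)}\le1-\frac{\lambda\sigma}2+\sum_{k\ge2}(2c_1\lambda\sigma)^k\,\frac{\mathbb E(|Y|/(c_1\sigma))^k}{k!}\le1-\frac{\lambda\sigma}2+4c_1^2\lambda^2\sigma^2\le1-\frac{\lambda\sigma}4.$$
The claim follows from $\Gamma_s(H+wc)-\Gamma_s(H)=s\ln\mathbb Ee^{-\lambda\ell(Y)}$. □

**Proof of Lemma 3.** Let $\bar u$ be the centroid of $\mathcal X$, which is an interior point. By Lemma 1(a) and Jensen's inequality, the objective in (3) is at least $\max_u\langle\theta,u-\bar u\rangle-\max F-\max H$. It is therefore coercive. By dominated convergence it is differentiable, and its gradient is $\mathrm{st}(F-\theta)$ minus the mean of $\pi_{H+\theta,s}$. This proves the first two claims.

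Let $\gamma=T^{-3}$. Let $U$ maximize $\langle\xi,u\rangle-F(u)-H(u)$, let $u'\sim\pi$ be independent of $\xi$, and put $y=(1-\gamma)\mathbb EU+\gamma\bar u$. Evaluating the maximum in $\Phi(F-\theta)$ at $(1-\gamma)U+\gamma u'$ and using convexity,
$$\Phi(F-\theta)\ge(1-\gamma)\mathbb E[\langle\xi,U\rangle-F(U)]-\gamma\mathbb EF(u')+\langle\theta,y\rangle.$$
Next, restrict the integral in $\Gamma_s$ to the set $(1-\gamma)\mathbb EU+\gamma\mathcal X$, whose $\pi$-measure is $\gamma^d=e^{-K}$. Jensen's inequality and convexity give
$$\Gamma_s(H+\theta)\ge-Ks-(1-\gamma)\mathbb EH(U)-\gamma\mathbb EH(u')-\langle\theta,y\rangle.$$
When we add the two inequalities, the terms with $\theta$ cancel:
$$\Psi(F,H,s)+Ks\ge\Phi(F+H)-\gamma\big[\Phi(F+H)+\mathbb E(F+H)(u')\big].$$
The bracket is at most $\Phi(0)+\mathrm{osc}(F+H)\le\Lambda+\mathrm{osc}(F+H)$. □

**Proof of Lemma 4.** Since $\sigma_i\le1$, a step that is not full begins with $s<T/c_0$. Each such step multiplies $s$ by $1+c_0/(4K)\ge e^{c_0/(8K)}$, and $s$ starts at $1/(KT)$. So an epoch has at most $1+(8K/c_0)\ln(KT^2/c_0)\le W/2$ such steps.

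We claim that $\Psi(F,H,s)+Ks$ grows by at most $6/T$ in each step. Bound the new value of $\Psi$ by using the old minimizer $\theta$. By Lemma 3, the cut $c_i$ passes through both $\mathrm{st}(F-\theta)$ and the mean of $\pi_{H+\theta,s}$. There are three contributions.

- The term $\Phi$ grows by at most $6/T$, by Lemma 1(c).
- At the old temperature $s$, the term $\Gamma_s$ falls by at least $w_i\sigma_i/4$, by Lemma 2.
- If the step is not full, the term $Ks$ grows by $c_0s/4=w_i\sigma_i/4$. Raising $s$ does not increase $\Gamma_s$, by the power mean inequality.

This proves the claim.

Let $F_j$ be the function $F$ at the start of epoch $j$. Taking $\theta=0$ shows that the epoch starts with $\Psi+Ks\le\Phi(F_j)+1/T$. At its end,
$$F+H=F_j+\sum_{i\in\text{epoch }j}(1+w_i)c_i.$$
This function has oscillation at most $\Lambda+2W(1+w)\le\Lambda+4T^2$. The claim, Lemma 3 and Lemma 1(b) now give
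$$\Phi(F_{j+1})\le\Phi(F_j)+\frac{6W+2}T+\frac{2\Lambda+4T^2}{T^3}.$$
Hence $\Phi(F_{N+1})\le\Lambda+12+2\Lambda/T^2\le2\Lambda$.

With $u_{N+1}=u_N$, we also have
$$F_{j+1}(u_{j+1})\le F_j(u_j)+\sum_{i\in\text{epoch }j}(1+w_i)c_i(u_j)+\Lambda\|u_{j+1}-u_j\|.$$
Summing over $j$ and applying Lemma 1(a) yields
$$\sum_i(1+w_i)\big((r_i)_+-2(r_i)_-\big)\le\Lambda(2+P).$$
Inequality (4) follows, because $0\le w_i\le w$, $w_i=w$ on full steps, and $2(1+w)\le4w$. □

## C PROOF OF THEOREM 2 AND COROLLARY 1

**Proof of Theorem 2.** Write $\Delta_t(x)=f_t(x)-f_t(x_t^*)\in[0,1]$. Let $\omega_t=\sup_x|f_t(x)-f_{t-1}(x)|$, with $\omega_1=0$. Then $|\Delta_t(x)-\Delta_{t-1}(x)|\le2\omega_t$ for all $x$. Let $t_i$ be the round in which $p_i$ is played.

**Monotonicity.** Suppose that in round $t$ the algorithm replaces $a$ in line 3 or 4, or replaces $b$ in line 4. By the subgradient inequality at the played point, $f_t$ is no larger at the new point than at the old one. Thus $\Delta_t(a)$ grows by at most $2\omega_t$ per round throughout the run. The same holds for $\Delta_t(b)$ within each step.

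When $q_i\le0$, line 3 lowers $\Delta_{t_i}(a)$ by at least $\langle g_i,a-p_i\rangle=\alpha(q_i)_-$. Since $\Delta_t(a)$ starts at most $1$ and stays nonnegative, $\alpha Q\le1+2V_T$.

**Cost of the probes.** Suppose the run has $N$ complete epochs, each of $WB$ rounds. From now on, sums over $i$ range over their steps. Fix $u_1,\dots,u_N\in\mathcal X$ with path-length $P$. For step $i$ of epoch $j$, let $e_i=\Delta_{t_i}(u_j)$, and let $S=\sum_ie_i$. By convexity,
$$r_i=\langle g_i,z_i-p_i\rangle+\langle g_i,p_i-u_j\rangle\ge(1-\alpha)q_i+\Delta_{t_i}(p_i)-e_i.$$
Since $\alpha\le1/2$ and $\Delta_{t_i}(p_i)\ge0$, this implies
$$(r_i)_-\le(q_i)_-+e_i,\qquad (q_i)_+\le2(r_i)_++2e_i,\qquad \Delta_{t_i}(p_i)\le(r_i)_++(q_i)_-+e_i.$$
Multiplying (4) by $\alpha=1/w$ gives
$$\alpha\sum_i(r_i)_++\sum_{i\text{ full}}(r_i)_+\le\alpha\Lambda(2+P)+4(Q+S).$$
Consequently,
$$\alpha\sum_i(q_i)_++\sum_{i\text{ full}}\Delta_{t_i}(p_i)\le2\alpha\Lambda(2+P)+10(Q+S). \tag{8}$$

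**Cost of all rounds.** Let $\delta_j$ be the smallest value of $\Delta_{t_i}(p_i)$ over the full steps of epoch $j$. Each epoch has at least $W/2$ full steps, so
$$W\sum_j\delta_j\le2\sum_{i\text{ full}}\Delta_{t_i}(p_i).$$

Fix $2\le j\le N$, and let step $i'$ attain $\delta_{j-1}$. In that step $b$ starts at $p_{i'}$, and the bisection ends with $\|a-b\|\le1/T$. Apply monotonicity to $b$ until the end of that step, and to $a$ afterwards. In every round $t$ of epoch $j$ we get
$$\Delta_t(a)\le\delta_{j-1}+\frac1T+2\sum_{t_{i'}<\tau\le t}\omega_\tau. \tag{9}$$

Now consider step $i$ of epoch $j$. With $a$ the anchor at the start of the step, convexity gives $\Delta_{t_i}(p_i)\le\Delta_{t_i}(a)+\alpha q_i$. So throughout the step, $\Delta_t(b)$ exceeds the right side of (9) by at most $\alpha(q_i)_+$. Every point played in the step is either $p_i$ or the midpoint of the current $a$ and $b$. Each of its $B$ rounds therefore satisfies
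$$\Delta_t(x_t)\le\delta_{j-1}+\frac1T+\alpha(q_i)_++2\sum_{\tau\in\text{epochs }j-1,\,j}\omega_\tau.$$
The first epoch and the final incomplete epoch cost at most $2WB$ together. Summing and using (8),
$$\mathbf{Reg}_T\le2B\big(2\alpha\Lambda(2+P)+10(Q+S)\big)+WB(3+4V_T). \tag{10}$$

**Choice of comparators.** Split the epochs into consecutive groups of $h=\lceil n/W\rceil$, the last possibly shorter. Let $u_j$ be the minimizer $x_t^*$ at the first round of the group containing epoch $j$.

The triangle inequality gives $P\le C_T$. There are at most $N/h\le T/n$ switches, so also $P\le T/n$. Each $e_i$ is at most twice the variability within its group, so $S\le2hWV_T\le2(n+W)V_T$.

Substituting into (10), with $B=O(\log T)$, $\Lambda=O(\sqrt d\log T)$ and $W=O(d\log^2T)$, proves (5).

**Tuning.** Write $J=J_d(C,V)$. The choice (6) is admissible because $J/V\le d^{1/6}T^{1/3}\le T$. Take $n=1/\alpha$. Since $\alpha\le V/J$,
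$$\alpha\sqrt d\,\min\{C,\alpha T\}\le\min\Big\{\frac{\sqrt d\,CV}J,\ \frac{\sqrt d\,TV^2}{J^2}\Big\}\le J.$$
The last inequality holds because either $J^2=\sqrt d\,CV$ or $J^3=\sqrt d\,TV^2$. Finally, $nV_T+Q\le4V/\alpha=4\max\{2V,J\}$. □

**Proof of Corollary 1.** Let $\alpha(\widehat V)$ denote (6) with $\widehat V$ in place of $V$. Both $\alpha(\widehat V)$ and $\widehat V/\alpha(\widehat V)$ are nondecreasing in $\widehat V$.

Start with $\widehat V=1$. Whenever a step ends with $\alpha Q>3\widehat V$, double $\widehat V$ and restart Algorithm 2, resetting $Q$. By Theorem 2, a restart implies that $V_T$ exceeds the old guess. Hence every guess is at most $2V$. There are $O(\log T)$ runs, because $\alpha Q\le T$.

Since $|q_i|\le1$, every run has $Q\le3\widehat V/\alpha(\widehat V)+1\le6V/\alpha(2V)+1$. Apply (5) to each run with $n=1/\alpha(2V)$, and use $\alpha(\widehat V)\le\alpha(2V)$. The tuning calculation bounds the regret of the run by $O(\log^3T)(dV+J_d(C,2V))$. Finally, $J_d(C,2V)\le2J_d(C,V)$. □

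## D PROOF OF LEMMA 5 AND THEOREM 3

**Proof of Lemma 5.** Center the ball at the origin.

**The instance.** There are unit vectors $v_1,\dots,v_{4T}\in\mathbb R^{d_0}$ with pairwise inner products at most $1/2$. Indeed, by Hoeffding's inequality, a pair of normalized random sign vectors fails with probability at most $e^{-d_0/8}\le(4T)^{-2}$, and a union bound applies. Take $k$ orthogonal copies of $\mathbb R^{d_0}$ in $\mathbb R^d$, and let $e_{i,l}$ be the vector $v_l$ in the $i$-th copy.

Put $\beta=\rho/(12\sqrt k)$. Draw offsets $b_{i,l}$ uniformly from $[\beta,2\beta]$ and labels $l_1,\dots,l_n$ uniformly from $\{1,\dots,4T\}$, all independently. Call each pair $(i,l)$ a *wall*, and define
$$M(x)=\max\Big\{0,\ \max_{i,l}\big(\langle e_{i,l},x\rangle-b_{i,l}\big)\Big\},\qquad h_j(x)=M(x)-\frac\mu k\sum_{i=1}^k\langle e_{i,l_j},x\rangle.$$
In the $j$-th block of $m$ rounds, the loss is
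$$f_t(x)=\max\{h_j(x)/3,\ \|x\|-\rho/4\}.$$
After round $nm$ the loss does not change. Since $h_j/3$ is $\frac12$-Lipschitz, every $f_t$ is convex and $1$-Lipschitz. Also $|h_j(x)|/3\le\|x\|/2$, because $h_j(0)=0$.

Let $u_j=\sum_ib_{i,l_j}e_{i,l_j}$, so that $\|u_j\|\le\rho/6$. For $l\ne l_j$ we have $\langle e_{i,l},u_j\rangle\le\beta\le b_{i,l}$, and hence $M(u_j)=0$. Moreover $\|u_j\|-\rho/4\le-\|u_j\|/2$, so $f_t(u_j)=h_j(u_j)/3$. Therefore, in block $j$,
$$3\big(f_t(x)-f_t(u_j)\big)\ge(1-\mu)M(x)+\frac\mu k\sum_{i=1}^k\Big(b_{i,l_j}+M(x)-\langle e_{i,l_j},x\rangle\Big). \tag{11}$$
Every term on the right is nonnegative. Thus $u_j$ is a minimizer, and $C_T\le n\rho$.

All the losses agree where $\|x\|\ge\rho/2$. Where $\|x\|\le\rho/2$, we have $|h_j(x)-h_{j-1}(x)|\le\mu\rho/\sqrt k$. Hence $V_T\le n\mu\rho/\sqrt k$.

**The feedback.** In block $j$ we reveal $l_j$, the value $M(x_t)$, and a piece attaining the maximum in $M(x_t)$, with ties broken in a fixed order. These determine $f_t(x_t)$ and a subgradient, so it suffices to prove the bound for this feedback. After conditioning on the learner's randomness, we may regard the learner as a deterministic map defined on all histories.

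Say that a wall is *hit* when it is the revealed piece. At most one wall is hit per round.

**One wall.** Fix block $j$, consisting of rounds $s+1,\dots,s+m$, and fix $i$. Write $e=e_{i,l_j}$ and $b=b_{i,l_j}$. Condition on all labels and all other offsets, so that $b$ is still uniform on $[\beta,2\beta]$.

Consider the run in which this wall is deleted from $M$. Let $M'$ be the resulting function and $x_t'$ the resulting plays. Put
$$y_t=\langle e,x_t'\rangle-M'(x_t'),\qquad Z_t=\min\{2\beta,\ \max\{\beta,y_1,\dots,y_t\}\},\qquad Z_0=\beta.$$
These quantities do not depend on $b$, so almost surely $b$ differs from all of them. The two runs play the same points up to and including the first round with $y_t>b$. In that round the wall is hit for the first time. This has two consequences.

First, the wall is first hit in round $t$ exactly when $Z_{t-1}<b<Z_t$. In that case $M(x_t)\ge y_t-b\ge Z_t-b$. Count $M(x_t)$ at the first hit if that hit falls in the block, and count zero otherwise. The conditional expectation of this quantity is at least
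$$\sum_{t=s+1}^{s+m}\frac{(Z_t-Z_{t-1})^2}{2\beta}\ge\frac{(Z_{s+m}-Z_s)^2}{2\beta m}. \tag{12}$$

Second, if $b>Z_{s+m}$, then in every round of the block $b+M(x_t)-\langle e,x_t\rangle=b-y_t\ge b-Z_{s+m}$. So the conditional expectation of the sum of these terms over the block is at least
$$\frac{m(2\beta-Z_{s+m})^2}{2\beta}. \tag{13}$$

**All walls.** Let $p_1$ be the probability that wall $(i,l_j)$ is first hit during block $j$. Let $p_2$ be the probability that it has not been hit by the end of the block. Average both over $i$. Then $p_1$ and $p_2$ are the averages over $i$ of $\mathbb E(Z_{s+m}-Z_s)/\beta$ and $\mathbb E(2\beta-Z_{s+m})/\beta$, respectively.

Distinct walls are first hit in distinct rounds, so their costs (12) add. By (11)–(13), Jensen's inequality and $\mu\le1/2$, the expected regret in the block is at least
$$\frac\beta{12}\Big(\frac km\,p_1^2+\mu m\,p_2^2\Big). \tag{14}$$

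At most $T$ walls are hit before the block, and $l_j$ is independent of that history. So each wall $(i,l_j)$ is hit before the block with probability at most $1/4$, and $p_1+p_2\ge3/4$. Thus (14) is $\Omega(\beta\min\{k/m,\mu m\})$.

Also $p_1\le m/k$, since at most $m$ walls are hit in the block. If $m\le k/2$, then $p_2\ge1/4$ and (14) is $\Omega(\beta\mu m)$.

Sum over the $n$ blocks. Some realization of the offsets and labels has at least the average regret. □

**Proof of Theorem 3.** For $d\ge T$ we have $\sqrt d\,C\ge\sqrt{TC}$ and $dV\ge T^{2/3}V^{1/3}$. In that range only the last two terms of (2) matter.

**Upper bound.** Theorem 2 of Zhang et al. [2020], with the Euclidean regularizer and zero predictions, gives (1) from one subgradient per round.Since $C,V\ge1$, this covers the last two terms of (2). For $d\le T$, our Theorems 1 and 2 cover the first two. The learner runs the algorithm that corresponds to the smallest term.

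**Lower bound.** Let $d'=\min\{\lfloor d/d_0\rfloor,T\}$. Every term of (2) grows at most linearly in the dimension, and $\min\{d,T\}\le2d_0d'$. So $R_d\le2d_0R_{d'}$, and it suffices to prove a lower bound of $\Omega(R_{d'})$. Write $J=J_{d'}(C,V)$.

*Case 1: $J\ge d'V$.* Here $R_{d'}\le2J$. Choose
$$k=d',\qquad m=\lfloor J/V\rfloor,\qquad n=\lfloor T/m\rfloor,\qquad \mu=\frac k{2m^2},\qquad \rho=\frac{m^2V}{2n\sqrt k}.$$
Then $k\le m\le T$, so $\mu\le1/2$ and $n\ge T/(2m)$. The definition of $J$ gives $m^2V/\sqrt k\le\min\{C,T/m\}$. Hence $\rho\le1$ and $n\rho\le C$. Also $n\mu\rho/\sqrt k=V/4$. Lemma 5 yields regret
$$\Omega(n\rho\sqrt k/m)=\Omega(mV)=\Omega(J).$$

*Case 2: $J<d'V$.* Here $R_{d'}\le2A$, where
$$A=\min\{\sqrt{d'}\,C,\ d'V,\ \sqrt{TC},\ T^{2/3}V^{1/3}\}.$$
Choose $k=\lceil\max\{(A/C)^2,A/V\}\rceil$, which is at most $d'$, and
$$m=\max\{1,\lfloor k/2\rfloor\},\qquad n=\lfloor T/k\rfloor,\qquad \mu=\tfrac12,\qquad \rho=\min\{1,\ C/n,\ \sqrt k\,V/n\}.$$
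Both budgets are respected. Apply the second bound of Lemma 5 if $k\ge2$, and the first if $k=1$. The regret is
$$\Omega(n\rho\sqrt k)=\Omega\big(\min\{T/\sqrt k,\ \sqrt k\,C,\ kV\}\big).$$
The choice of $k$ gives $\sqrt k\,C\ge A$ and $kV\ge A$. The inequalities $A^2\le TC$, $A^3\le T^2V$ and $A\le T$ give $k\le2(T/A)^2$, so $T/\sqrt k\ge A/\sqrt2$. The regret is therefore $\Omega(A)$. □
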